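# The Mesh as a Transaction Cost: Sharp Error Asymptotics for Investment Models with Singular Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error of the upwind discretization proposed by Tourin and Zariphopoulou for optimal investment and consumption with proportional transaction costs. The stationary difference equations are posed on the whole first quadrant. The utility is general, with relative risk aversion bounded above and large enough to rule out borrowing in the frictionless market, and the discount rate satisfies a finiteness condition. Let $\varepsilon$ be the round-trip cost, $h$ the mesh size and $z$ the wealth. As $\varepsilon+h/z\to0$, the error is asymptotic to the leading-order loss from raising $\varepsilon$ by $2hA(z)$, where $A$ is the absolute risk aversion of the frictionless value function. In units of wealth, it is exactly of order $h(\varepsilon+h/z)^{-1/3}$. Near nondegenerate wealth levels, computed free boundaries appear where this larger cost predicts them. A change in the two transaction stencils gives an error $O(h)$, uniformly in wealth and in all small positive costs.

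## 1. Introduction

This paper is concerned with the accuracy of finite difference solutions of the two-asset model of Tourin and Zariphopoulou (1994). The holdings in the bond and in the stock obey

$$
\begin{aligned}
dx_t&=(rx_t-C_t)\,dt-(1+\lambda)\,dM_t+(1-\mu)\,dN_t,\\
dy_t&=by_t\,dt+\sigma y_t\,dB_t+dM_t-dN_t .
\end{aligned}
$$

Here $B$ is a Brownian motion, $b>r>0$, $\sigma>0$, $\lambda\ge0$ and $0\le\mu<1$. The controls are adapted, $C\ge0$, and $M,N$ are nondecreasing. We write

$$
\varepsilon=\lambda+\mu,\qquad \alpha_1=1+\lambda,\qquad \alpha_2=1-\mu,\qquad z=x+y .
$$

The state $X=(x,y)$ must stay in the closure of $\Omega=\{x+\alpha_1y>0,\ x+\alpha_2y>0\}$. The value function is

$$
u(x,y)=\sup\ \mathbb E\int_0^\infty e^{-\beta t}U(C_t)\,dt .
$$

Throughout the paper, $U\in C^2(0,\infty)$, $U'>0$, and there are constants $R_1,R_2,\gamma$ such that

$$
\frac{b-r}{\sigma^2}<R_1\le-\frac{cU''(c)}{U'(c)}\le R_2\qquad(c>0),\tag{1.1}
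$$

$$
\max(0,1-R_1)<\gamma<1,\qquad \beta>r\gamma+\frac{\gamma(b-r)^2}{2\sigma^2(1-\gamma)} .\tag{1.2}
$$

Condition (1.2) makes $u$ finite. If $R_1\ge1$, it can be met for every $\beta>0$. The first inequality in (1.1) will place the non-transaction region inside the first quadrant for small costs, which is what the scheme presupposes.

Set

$$
\mathcal L^c=\tfrac12\sigma^2y^2\partial_{yy}+by\,\partial_y+(rx-c)\partial_x,\qquad F^cW=(\beta-\mathcal L^c)W-U(c),
$$

and let $d_1=(-\alpha_1,1)$ and $d_2=(\alpha_2,-1)$ be the directions of purchase and sale. The Hamilton-Jacobi-Bellman equation is

$$
\min\{L_0u,L_1u,L_2u\}=0,\qquad L_0W=\inf_{c>0}F^cW,\quad L_iW=-d_i\cdot DW\quad(i=1,2).\tag{1.3}
$$

We now describe the scheme. The grid is $\{(i\Delta x,j\Delta y):i,j\ge0\}$, and $h=(\Delta x+\Delta y)/2$. With the usual one-sided differences, put

$$
F_h^cV=\beta V-\tfrac12\sigma^2y^2D_y^+D_y^-V-byD_y^+V-(rx-c)^+D_x^+V+(c-rx)^+D_x^-V-U(c),
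$$

$$
g_0V=\inf_{c>0}F^c_hV,\qquad g_1V=\alpha_1D_x^-V-D_y^+V,\qquad g_2V=D_y^-V-\alpha_2D_x^+V .
$$

The difference equations are

$$
\begin{cases}
\min\{g_0V,g_1V,g_2V\}=0 & (x,y>0),\\
g_1V=0 & (y=0<x),\\
g_2V=0 & (x=0<y),
\end{cases}\tag{1.4}
$$

with $V(0,0)=V_0=U(h)/\beta$. If $R_2<1$, one may take $V_0=U(0+)/\beta$ instead. We denote by $V$ the unique solution of growth $o(z^\gamma)$; see Proposition 3.3. Tourin and Zariphopoulou combine this discretization with a truncation of the domain and a split iteration in artificial time. We study the error of (1.4) itself.

Let $v(z)$ be the value function without transaction costs, $A=-v''/v'$, and $Z_t$ the optimal frictionless wealth starting from $z$. The optimal frictionless stock holding is $\pi(z)=(b-r)/(\sigma^2A(z))$. Define

$$
a(z,k)=\Big(\frac{3k\,\pi^2(1-\pi')^2}{4A}\Big)^{1/3},\qquad \ell(z,k)=\tfrac12\sigma^2|v''(z)|\,a(z,k)^2 .
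$$

In the small-cost theory of Soner and Touzi (2013), these are the half-width of the non-transaction band and the rate of utility loss for a round-trip cost $k$.

**THEOREM 1.1.** *Assume (1.1) and (1.2), and let $\delta=\varepsilon+h/z$. As $\delta\to0$, uniformly in $\lambda,\mu\ge0$, in $\Delta x,\Delta y$ and in the grid point,*

$$
u-V=(1+o(1))\;\mathbb E\int_0^\infty e^{-\beta t}\Big[\ell\big(Z_t,\varepsilon+2hA(Z_t)\big)-\ell(Z_t,\varepsilon)\Big]dt .\tag{1.5}
$$

*There are $\delta_0,C>0$ such that, whenever $\delta\le\delta_0$,*

$$
\frac1C\,\frac{h}{(\varepsilon+h/z)^{1/3}}\le\frac{u-V}{v'(z)}\le C\,\frac{h}{(\varepsilon+h/z)^{1/3}} .\tag{1.6}
$$

The order of convergence is thus exactly one for each small positive cost, and exactly $2/3$ uniformly over small costs.

The following observation explains the term $2hA$. Take $\lambda=0$ and $\Delta x=\Delta y=h$. Then $g_1V=0$ reads $V(x,y)=\frac12V(x-h,y)+\frac12V(x,y+h)$. A purchase of mean size $h/2$ comes with a fair bet of $\pm h$ on total wealth. The risk premium of this bet is $Ah^2/2$, or $hA$ per unit traded.

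The extra cost also shows in the computed policy.

**THEOREM 1.2.** *Assume (1.1) and (1.2). Let $z_0>0$, $\pi'(z_0)\ne1$, $|s_0|\le1$ and $\nu>0$, and put*

$$
\mathcal O=\Big\{|z-z_0|<\nu,\ \ \Big|\frac{y-\pi(z)}{a(z,\varepsilon+2hA(z))}-s_0\Big|<\nu\Big\}.
$$

*If $\varepsilon+h$ is small enough, $\mathcal O$ contains a grid point where not trading is the only optimal action, that is, $g_1V,g_2V>0$. If $s_0=1$ (resp. $s_0=-1$), it also contains a grid point where selling (resp. buying) is the only optimal action.*

For zero costs, the exact region is the curve $y=\pi(z)$, whereas the computed one has width at least of order $h^{1/3}$ near $z_0$.

The loss of order in (1.6) can be removed. Take $\Delta x=\Delta y=h$ and $\varepsilon>0$, and let $\tilde V$ solve (1.4) with $g_1,g_2$ replaced by

$$
\begin{aligned}
\tilde g_1V&=\frac{V(x,y)-V(x-h,y+h)}h+\lambda D_x^-V,\\
\tilde g_2V&=\alpha_2\frac{V(x,y)-V(x+h,y-h)}h+\mu D_y^-V .
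\end{aligned}
$$

We call this the diagonal scheme.

**THEOREM 1.3.** *Assume (1.1) and (1.2). There are $\varepsilon_0,C>0$ such that $|u-\tilde V|\le Ch\,v'(z)$ for all $0<\varepsilon\le\varepsilon_0$, all $h>0$ and all grid points other than the origin.*

We next comment on earlier work. Davis and Norman (1990) and Shreve and Soner (1994) solved the model for power utilities. For general utilities, Tourin and Zariphopoulou (1994) base convergence on the method of Barles and Souganidis (1991). Budhiraja and Ross (2007) prove convergence of a Markov chain approximation by probabilistic means. Neither argument gives a rate. The error theory for degenerate Bellman equations gives orders up to $1/2$ for Lipschitz data; see Barles and Jakobsen (2002), Krylov (2005), and Gyöngy and Šiška (2009). Those results do not cover (1.3) with its state constraints. We know of no earlier rate for (1.4).

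The $\varepsilon^{2/3}$ law for small costs goes back to Shreve and Soner (1994). The quartic corrector of Section 4 is due to Whalley and Wilmott (1997), Janeček and Shreve (2004) and, for general utilities, Soner and Touzi (2013). An expansion with this corrector does not suffice for Theorem 1.1, because its remainder can exceed the whole error when $h/z\ll\varepsilon$. In that range we build barriers from $u$ itself, and this requires estimates of $D^2u$ that are uniform in $\varepsilon$.

The regularity of concave singular control value functions was studied by Soner and Shreve (1989), Dai and Yi (2009), and Chen and Qian (2026). We use their passage to an obstacle problem for a directional derivative, and arguments with supergradients and envelopes as in the last paper. Their equations are nondegenerate or reduce to one space variable, while (1.3) has no diffusion in $x$.

Section 2 collects basic properties of $u$ and $v$, and Section 3 those of the schemes. Section 4 constructs explicit barriers. Section 5 estimates the second derivatives of $u$. Section 6 proves Theorems 1.1 and 1.3, and a conditional first-order bound for costs of any size. Section 7 proves Theorem 1.2, and Section 8 concludes.

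## 2. Basic properties of the value functions

Unless stated otherwise, $\varepsilon\le1/2$, and constants $C$ depend only on $r,b,\sigma,\beta,\gamma,R_1,R_2$. We write $f\asymp g$ if $g/C\le f\le Cg$. Let $Q=[0,\infty)^2\setminus\{0\}$, with interior $Q^\circ$, and put

$$
\xi=y-\pi(z),\qquad [f]=|f|+z|Df|+z^2|D^2f| .
$$

A positive $C^2$ function $f(z)$ is *regular* if $[f]\le Cf$. A positive function $\rho(z)$ is a *weight* if $\rho/v'$ is nondecreasing and $\rho/(zv')$ is nonincreasing. Examples of weights are $v'$, $zv'$, $\delta^{2/3}zv'$ and $h\delta^{-1/3}v'$.

We use two known facts. First, $u$ is concave, is nonincreasing in the directions $d_1,d_2$, and is a viscosity solution of (1.3) in $\Omega$. See Tourin and Zariphopoulou (1994, Proposition 2.1 and Theorem 3.2) and Soner and Touzi (2013, Theorem 2.1). No uniqueness theorem is needed.

The second is the solution of the frictionless problem by Karatzas, Lehoczky, Sethi and Shreve (1986). Let $I=(U')^{-1}$ and $\vartheta=(b-r)/\sigma$, and let $q_-<q_+$ be the roots of

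$$
n(q)=\beta-(\beta-r)q-\tfrac12\vartheta^2q(q-1).
$$

We have $n(1)=r$, and (1.2) says that $n(-\gamma/(1-\gamma))>0$. Hence $q_+>1$ and $q_-<\min(0,1-1/R_1)$. Put

$$
\mathcal K(t)=\frac{2\min(e^{-q_+t},e^{-q_-t})}{\vartheta^2(q_+-q_-)} .
$$

The optimal consumption is $c^*=I(v')$, the inverse function of $v'$ is

$$
\mathcal Z(p)=\int_{\mathbb R}\mathcal K(t)e^tI(e^tp)\,dt,\tag{2.1}
$$

and $v'(Z_t)=v'(z)\exp((\beta-r-\vartheta^2/2)t-\vartheta B_t)$. Consequently

$$
\mathcal Gf(z):=\mathbb E\int_0^\infty e^{-\beta t}f(Z_t)\,dt=\int_{\mathbb R}\mathcal K(t)f\big(\mathcal Z(e^tv'(z))\big)\,dt .\tag{2.2}
$$

The generator $\mathcal A$ of $Z$ is $\mathcal L^{c^*}$ acting on functions of $z$, with $y=\pi(z)$. It satisfies $(\beta-\mathcal A)(v')^q=n(q)(v')^q$. Moreover, $v=\mathcal G(U(c^*))$, so that $v(0+)=U(0+)/\beta$, and

$$
\beta v=U(c^*)+\big(rz-c^*+\tfrac12(b-r)\pi\big)v',\qquad L_0v=F^{c^*}v=\tfrac12\sigma^2|v''|\xi^2 .\tag{2.3}
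$$

**PROPOSITION 2.1.** *(i) We have $R_1\le zA\le R_2$ and $c^*\asymp z$, and $v',A,\pi$ are regular. Also $z/C\le\pi\le\bar\pi z$, where $\bar\pi=(b-r)/(\sigma^2R_1)<1$.*

*(ii) If $f$ is continuous and $|f|\le\rho$ for a weight $\rho$, then $\mathcal Gf\in C^2$, $(\beta-\mathcal A)\mathcal Gf=f$ and $[\mathcal Gf]\le C\rho$.*

*(iii) For every weight, $\mathcal G(|1-\pi'|^{4/3}\rho)\asymp\rho$.*

*Proof.* The elasticity $-pI'/I$ lies in $[1/R_2,1/R_1]$. By (2.1), so does $-p\mathcal Z'/\mathcal Z$, and $\mathcal Z\asymp I$. In the variable $\log p$, the function $\mathcal Z$ solves a second-order equation with constant coefficients and right side $I\in C^1$. Its first three derivatives in that variable are therefore $O(\mathcal Z)$. Inversion gives (i).

A weight satisfies

$$
\rho(\mathcal Z(e^tp))\le\max(e^t,e^{(1-1/R_1)t})\,\rho(\mathcal Z(p)).
$$

This factor is integrable against $\mathcal K$ and $|\mathcal K'|$, which bounds $\mathcal Gf$ and its first derivative. Since $\mathcal K$ is the Green function of $\beta-\mathcal A$ in the variable $\log p$, the equation holds and bounds the second derivative.

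For (iii), take $K=2/(1-\bar\pi)$. Then $\int_z^{Kz}(1-\pi')\ge z$. Restrict (2.2) to wealth levels in $[z,Kz]$ and apply Hölder's inequality. ∎

Let $\mathcal E(z)$ denote the expectation in (1.5). Part (iii) gives

$$
\mathcal E\asymp h\delta^{-1/3}v',\tag{2.4}
$$

so (1.6) follows from (1.5). By (i) and (2.3), we have $U'(z)\asymp v'(z)$ and $|\beta v-U(z)|\le Czv'$. Both $v$ and $zv'$ are $o(z^\gamma)$ at infinity. Finally,

$$
u\ge U(r\alpha_2z)/\beta\ge v-Czv'\ \text{ on }Q,\qquad u\le v(x+\alpha y)\ \text{ on }\Omega\quad(\alpha_2\le\alpha\le\alpha_1).\tag{2.5}
$$

For the lower bound, sell the stock and consume the interest. For the upper bound, note that $x_t+\alpha y_t$ is a nonnegative frictionless wealth process with additional withdrawals.

## 3. Numerical schemes

The results of this section hold for both schemes. A function is a *supersolution* at a grid point if all the operators present there in (1.4) are nonnegative. It is a *subsolution* if one of them is nonpositive. Note that $g_iW,\tilde g_iW\ge L_iW$ for concave differentiable $W$ and $i=1,2$.

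Put $\bar\alpha=(\alpha_1+\alpha_2)/2$ and $\Lambda=(x+\bar\alpha y)^\gamma$. By (1.2),

$$
(\beta-\mathcal L^c)\Lambda\ge\Lambda/C\quad(c>0),\qquad L_1\Lambda=L_2\Lambda=\tfrac12\varepsilon\Lambda_x\ge0 .\tag{3.1}
$$

**LEMMA 3.1.** *Let $z_*\ge0$. Suppose that at each grid point with $z>z_*$, some operator $g$ present there satisfies $gW_1\le0\le gW_2$. Suppose also that $W_1\le W_2$ in the layer $z_*-2h\le z\le z_*$, and that $(W_1-W_2)^+=o(z^\gamma)$ at infinity. Then $W_1\le W_2$ for $z>z_*$.*

*Proof.* The function $\Lambda$ is concave, and $\Lambda_{yy}$ is concave in $y$. Hence $F_h^c\Lambda+U(c)\ge(\beta-\mathcal L^c)\Lambda\ge\Lambda/C$. For $i=1,2$, we have $g_i\Lambda>0$ by strict concavity in each variable, and $\tilde g_i\Lambda>0$ because $\varepsilon>0$ for the diagonal scheme.

If the conclusion fails, then $W_1-W_2-t\Lambda$ has a positive maximum in $\{z>z_*\}$ for some $t>0$. At that point, monotonicity gives $gW_1>gW_2$ for the operator in the hypothesis. This is a contradiction. ∎

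For an interior grid point $X$, let $\Sigma_X=\{x\}\times[y-\Delta y,y+\Delta y]$.

**LEMMA 3.2.** *Let $X$ be a grid point and $\hat z\ge\max(z,10h)$. Let $W$ be $C^{1,1}$, with $|DW|+\hat z|D^2W|\le H$, on the part of $Q$ within distance $3h$ of $X$.*

*(i) For $i=1,2$, $g_iW=L_iW+O(hH/\hat z)$. Up to $O(\varepsilon hH/\hat z)$, $\tilde g_iW$ is the average of $L_iW$ over the diagonal segment of its stencil.*

*(ii) Let $X$ be interior and $c\le C\hat z$. Up to $O(hH)$, $F^c_hW(X)$ lies between the essential infimum and the essential supremum of $F^cW$ on any neighborhood of $\Sigma_X$ in $Q$. If $W_x\ge v'(\hat z)/C$, the same holds for $g_0W$ and $L_0W$.*

*Proof.* Writing differences as averages of derivatives gives (i). The quantity $D_y^+D_y^-W$ is an average of $W_{yy}$ over $\Sigma_X$, and it is the limit of such averages over nearby parallel segments. Replace the coefficients, the value of $W$ and the first differences by the coefficients, value and derivatives at the point of averaging. The error is $O(hH)$, uniformly in $c\le C\hat z$. Under the lower bound on $W_x$, both infima over $c$ may be restricted to such a range. ∎

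**PROPOSITION 3.3.** *Each scheme has exactly one solution of growth $o(z^\gamma)$. It lies between $V_0$ and $v(z+K_0h)$, for a constant $K_0$.*

*Proof.* Uniqueness follows from Lemma 3.1. The constant $V_0$ is a subsolution. By (2.3),

$$
L_0[v(z+K_0h)]\ge rK_0h\,v'(z+K_0h).
$$

Concavity and Lemma 3.2, with $\hat z=z+K_0h$, show that $v(z+K_0h)$ is a supersolution for large $K_0$. Also $v(K_0h)\ge U(rK_0h)/\beta\ge V_0$.

Let $V$ be the infimum of all supersolutions that are at least $V_0$ and equal $V_0$ at the origin. It is a supersolution. Letting $c\to\infty$ in $F_h^cV\ge0$ gives $D_x^-V\ge0$ at all interior points.

Suppose that all the operators present at some $X$ are positive. If $X$ is interior, then $D_x^-V(X)>0$. Indeed, if it were zero, $g_2V(x,y+\Delta y)\ge0$ would give $g_1V(X)\le0$. For the diagonal scheme, $\tilde g_2V(x-h,y+h)\ge0$ would give $\tilde g_1V(X)\le0$.

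The operators at $X$ are therefore continuous in the value $V(X)$, and this value can be lowered slightly. The resulting function is a supersolution, and it is at least $V_0$ by Lemma 3.1. This contradicts minimality. ∎

## 4. The case of small costs

Fix a small $\eta>0$. Since $\pi'$ is bounded and Lipschitz in $\log z$, mollification gives a smooth $\chi(z)$ with

$$
\eta^3\le\chi-(1-\pi')^2\le2\eta^3,\qquad[\chi]\le C_\eta .
$$

Let $k(z)\ge\varepsilon/2$ be a regular function such that $m=k^{2/3}zv'$ is comparable to a weight. Put

$$
\hat a=\Big(\frac{3k\pi^2\chi}{4A}\Big)^{1/3},\qquad \hat\ell=\tfrac12\sigma^2|v''|\hat a^2,\qquad s=\xi/\hat a .
$$

Then $\eta^2m/C\le\hat\ell\le Cm$ and $|\hat\ell-\ell(\cdot,k)|\le C\eta^2m$.

Let $\omega$ be the even function with $\omega(0)=0$ and $\omega''=\frac32(1-s^2)^+$. It satisfies

$$
|\omega'|\le1,\qquad \omega'=\pm1\ \text{ for }\pm s\ge1,\qquad s^2+\tfrac23\omega''=\max(1,s^2).
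$$

A *profile* is a function $\varpi(z,s)=t\omega(s)+j(z)\omega_1(s)$ with $|\varpi_{ss}|\le3$. Here $t$ is a constant, $j\in C_c^\infty(0,\infty)$, and $\omega_1\in C^2$ has a compactly supported second derivative. The second term is needed only in Section 7. For a function $E(z)$, define

$$
w[\varpi]=\tfrac12kv'\hat a\,\varpi(z,s),\qquad W[E,\varpi]=v-E-\tfrac12(\mu-\lambda)v'\xi-w[\varpi].
$$

**LEMMA 4.1.** *Let $[E]\le C_1m$ and $W=W[E,\varpi]$. Fix $\eta$, $C_1$ and $\varpi$. Then, uniformly on $Q$ as $k(z)\to0$, we have $W=v-E+o(m)$, $[W-v]=O(m)$, and*

$$
L_1W=\tfrac12\big(\varepsilon+k\varpi_s+o(k)\big)v',\qquad L_2W=\tfrac12\big(\varepsilon-k\varpi_s+o(k)\big)v',\tag{4.1}
$$

$$
\Big|L_0W-\hat\ell\,\big(s^2+\tfrac23\varpi_{ss}\big)+(\beta-\mathcal A)E\Big|\le C\eta^2m+o(1)(1+s^2)m .\tag{4.2}
$$

*The constant $C$ does not depend on $\eta,C_1,\varpi$. Estimate (4.2) also holds with $F^{c^*}W$ in place of $L_0W$.*

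*Proof.* Write $w=w[\varpi]$. At fixed $\xi$, we have $\partial_z(\hat a\varpi)=\hat a\varpi_z+\hat a'(\varpi-s\varpi_s)$. The functions $\varpi_s$, $\varpi-s\varpi_s$ and $(1+s^2)\varpi_{ss}$ are bounded, and $|\xi|\le z$. Differentiating once more gives

$$
|w|+z|Dw|+z^2\Big|D^2w-\frac{kv'}{2\hat a}\varpi_{ss}\,D\xi\otimes D\xi\Big|=O(kzv')=o(m).
$$

This proves the first two claims. In the coordinates $(z,\xi)$ we have $\partial_\xi=\partial_y-\partial_x$. Thus $L_1=\lambda\partial_x-\partial_\xi$ and $L_2=\mu\partial_x+\partial_\xi$, and (4.1) follows.

To compute $F^{c^*}W$, start from $F^{c^*}v=\hat\ell s^2$. Replacing $y$ by $\pi$ in the coefficients acting on $W-v$ costs $O(m|\xi|/z)=o(1)|s|m$. The term $-E$ then contributes $-(\beta-\mathcal A)E$. Up to $o(m)$, the remaining terms contribute

$$
\tfrac12\sigma^2\pi^2(1-\pi')^2\frac{kv'}{2\hat a}\varpi_{ss}=\tfrac23\hat\ell\,\varpi_{ss}\frac{(1-\pi')^2}{\chi}.
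$$

Replacing the last fraction by 1 costs at most $Cm\chi^{-1/3}\eta^3\le C\eta^2m$. Finally, $|L_0W-F^{c^*}W|\le Cz(W_x-v')^2/v'=o(m)$. ∎

**PROPOSITION 4.2.** *(i) As $\delta\to0$,*

$$
V=v-\mathcal G\ell(\cdot,\varepsilon+2hA)+o(\delta^{2/3}zv').
$$

*(ii) As $\varepsilon\to0$, $u\ge v-\mathcal G\ell(\cdot,\varepsilon)-o(\varepsilon^{2/3}zv')$ uniformly on $Q$.*

*(iii) For small $\varepsilon>0$, $|\tilde V-v|\le C(\varepsilon^{2/3}z+h)v'$ at all grid points other than the origin.*

*Proof.* (i) Take $k=\varepsilon+2hA\asymp\delta$ and $z_*=Nh$. Given $\eta$, choose $N$ large and $\varepsilon$ small, so that $k$ is as small as needed on $\{z\ge z_*/2\}$. As $k\to0$, we have $hv'=o(m)$ and $h=o(\hat a)$. The functions of Lemma 4.1 have $W_{xx},W_{yy}=(1+o(1))v''$. Taylor's formula therefore gives

$$
g_iW=L_iW+h|v''|+o(kv')=L_iW+\tfrac12(k-\varepsilon)v'+o(kv'),\qquad i=1,2 .\tag{4.3}
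$$

*Upper bound.* Let

$$
W^+=W[E^+,(1-\eta)\omega],\qquad E^+=\mathcal G\big(\ell(\cdot,k)-C_2\eta m\big)-\kappa v',
$$

where $\kappa v'(z_*)=C_3m(z_*)$. Since $m$ is comparable to a weight, $[E^+]\le Cm$ on $\{z\ge z_*/2\}$.

For a large $C_2$ independent of $\eta$, (4.2) and $(\beta-\mathcal A)v'=rv'$ give $L_0W^+\ge\eta m$. Hence $g_0W^+\ge0$ by Lemma 3.2. By (4.1) and (4.3), $g_iW^+\ge\eta kv'/4$ for $i=1,2$.

For a large $C_3$ independent of $N$, we have $W^+\ge v+K_0hv'\ge V$ in the layer. Lemma 3.1 gives $V\le W^+$ for $z>z_*$. Note that $\kappa\le C_\eta h$.

*Lower bound.* Let

$$
W^-=W[E^-,(1+\eta)\omega],\qquad E^-=\mathcal G\big(\ell(\cdot,k)+C_2\eta m\big),\qquad \psi=v'+C_4\,w[\omega]/z .
$$

Then $\psi\ge v'$ and $[\psi-v']=o(v')$. For large $C_2$ and $C_4$,

$$
\begin{aligned}
&F^{c^*}W^-\le-\eta m, &&(\beta-\mathcal L^{c^*})\psi\ge rv'/2 &&\text{if }|s|\le1+\eta,\\
&L_iW^-\le-\tfrac12(k-\varepsilon)v'-\tfrac14\eta kv',\quad &&L_i\psi\ge C_4kv'/(4z)\quad &&\text{if }(-1)^is\ge1 .
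\end{aligned}\tag{4.4}
$$

At grid points with $|s|\le1+\eta/2$, use the first line and Lemma 3.2(ii); the function $c^*$ varies by $O(h)$ over the stencil. At the other grid points, use the second line, together with (4.3) for $W^-$ and Lemma 3.2(i) for $\psi$. The $x$-axis falls under $i=1$ and the $y$-axis under $i=2$.

By linearity, $W^--\kappa\psi$ is a subsolution in $\{z>z_*\}$ for every $\kappa\ge0$. In the layer, $W^--V_0\le C_\eta hv'$. Taking $\kappa=C_\eta h$, we obtain $V\ge W^--\kappa\psi$.

The two bounds give $\limsup_{\delta\to0}|V-v+\mathcal G\ell(\cdot,k)|/m\le C\eta$. Let $\eta\to0$.

(ii) Take $k=\varepsilon$, any $z_*>0$ and $\kappa=Cz_*$. By (2.5), $W^--\kappa\psi\le u$ on $\{z=z_*\}$. By (4.4) and (3.1), the function $T=W^--\kappa\psi-t\Lambda$ is a strict classical subsolution of (1.3) for each $t>0$.

A negative minimum of $u-T$ on $Q\cap\{z\ge z_*\}$ cannot lie in $Q^\circ$, because $u$ is a supersolution. It cannot lie on an axis either: along the inward direction $d_i$, $T$ increases strictly and $u$ does not increase. Hence $u\ge T$. Let $t$, $z_*$ and $\eta$ tend to zero in this order.

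(iii) The upper bound is contained in Proposition 3.3. For the lower bound, fix $\eta$ and repeat the argument in (i) with $k=\varepsilon+(Kh/z)^{3/2}$. We still have $h=o(\hat a)$. For large $K$, the margin $\eta m\ge\eta Khv'$ exceeds the error in Lemma 3.2(ii). The errors of $\tilde g_i$ on $W^-$ and on $\psi$ are $O(\varepsilon hv'/z)$ and $O(\varepsilon hv'/z^2)$. For large $N$, they are below the margins in (4.4). This proves the bound for $z>Nh$. For $z\le Nh$ it follows from $\tilde V\ge V_0$. ∎

## 5. Second derivatives of the viscosity solution

In this section $\varepsilon>0$, and $o(1)$ refers to $\varepsilon\to0$, uniformly on $Q$. Put $\varphi_1(z)=u(z,0)$ and $\varphi_2(z)=u(0,z/\alpha_2)$. Then $u\le\varphi_i(x+\alpha_iy)$ on $Q$. The *buy region* $\mathcal B$ and the *sell region* $\mathcal S$ are the subsets of $Q$ where equality holds for $i=1$ and $i=2$, respectively. Let $\mathcal N=Q^\circ\setminus(\mathcal B\cup\mathcal S)$ and $\zeta_i=L_iu$.

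**PROPOSITION 5.1.** *For small $\varepsilon$, $u$ is locally $C^{1,1}$ on $Q$, with $u_x,u_y=(1+o(1))v'$ and $|D^2u|\le Cv'/z$. Moreover:*

*(i) For each $\nu>0$ and all small $\varepsilon$, $\{\xi\le-\nu z\}\subset\mathcal B$ and $\{\xi\ge\nu z\}\subset\mathcal S$.*

*(ii) Almost everywhere, $u_{yy},u_{xy}=(1+o(1))v''$ and $|\partial_y\zeta_i|\le C\sqrt\varepsilon\,v'/z$.*

*(iii) $L_0u\ge0$ almost everywhere. For $t>0$, $L_0u\le Ctv'$ at almost every $X$ such that $X+td_1\notin\mathcal B$ and $X+td_2\notin\mathcal S$.*

*Proof.* **Step 1: first derivatives.** By (1.1), $U(tc)$ is a convex function of $\int_1^t\tau^{-R_2}d\tau$. Admissible policies scale linearly with the endowment, so the same is true of $f(t)=u(tX)$. Since $f$ is concave in $t$, it is locally $C^{1,1}$, and

$$
0\le-tf''\le R_2f' .\tag{5.1}
$$

By (2.5) and Proposition 4.2(ii), $u=v+o(zv')$. Concavity then gives $f'(1)=(1+o(1))zv'$. Every supergradient $p$ of $u$ at $X$ satisfies $p\cdot X=f'(1)$ and $p\cdot d_i\le0$. Both components of $p$ are therefore $(1+o(1))v'$.

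Suppose that $p\pm e$ are two distinct supergradients at $X\in Q^\circ$. Then $e\cdot X=0$, so the components of $e$ are nonzero and have opposite signs. Hence $e\cdot d_i\neq0$ and $p\cdot d_i<0$ for $i=1,2$. For every $K$, the function

$$
X'\mapsto u(X)+p\cdot(X'-X)-K\big(e\cdot(X'-X)\big)^2
$$

touches $u$ from above at $X$. For large $K$, this contradicts the subsolution property. So $u\in C^1(Q^\circ)$.

By concavity, $\mathcal B=\{\zeta_1=0\}$ and $\mathcal S=\{\zeta_2=0\}$ in $Q^\circ$. These sets are disjoint there, because $\zeta_1+\zeta_2=\varepsilon u_x>0$.

**Step 2: a bound for the Hessian.** Define

$$
G=rxu_x+byu_y+\sup_{c>0}\{U(c)-cu_x\}-\beta u .
$$

By Step 1 and (2.3),

$$
G=(b-r)v'\,(y-\pi/2)+o(zv').\tag{5.2}
$$

In the open set $\mathcal N$, the equation

$$
u_{yy}=-2G/(\sigma^2y^2)\tag{5.3}
$$

holds in the viscosity sense, with a continuous right side. It therefore holds in distributions (Ishii, 1995). Concavity forces $G\ge0$, so $y\ge\pi/4$ and $|u_{yy}|\le Cv'/z$ in $\mathcal N$.

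Since $-D^2u$ is a nonnegative matrix measure, (5.1) gives

$$
x^2|u_{xx}|\le2|X\cdot D^2u\,X|+2y^2|u_{yy}|\le Czv'\quad\text{in }\mathcal N .
$$

On $\mathcal B$ and on $\mathcal S$, $Du$ equals the gradient of $\varphi_i(x+\alpha_iy)$, and $|\varphi_i''|\le Cv'/z$ by (5.1). As $Du$ is continuous, these bounds combine along segments. We obtain $|D^2u|\le Cv'/z$ on $Q^\circ\cap\{x>(1-\bar\pi)z/2\}$. Once (i) is proved, the bound holds on all of $Q$.

**Step 3: the end of a transaction.** Fix $i$ and a value $\bar z$ at which $\varphi_i$ is twice differentiable. On the line $x+\alpha_iy=\bar z$, the function $L_0[\varphi_i(x+\alpha_iy)]$ is the quadratic polynomial

$$
\Pi(y)=\tfrac12\sigma^2\alpha_i^2|\varphi_i''(\bar z)|\,y^2-(b-r)\alpha_i\varphi_i'(\bar z)\,(y-\bar y/2),
$$

where $\bar y=\pi(\bar z)+o(\bar z)$, as in (5.2).

Start from the $x$-axis if $i=1$, or from the $y$-axis if $i=2$, and follow this line in the direction $d_i$. Let $X_*=(x_*,y_*)$ be the last point where $u=\varphi_i(\bar z)$. It lies in $\Omega$. Indeed, by (2.5), the limit of $u$ at $\partial\Omega$ is at most $U(0+)/\beta<\varphi_i(\bar z)$.

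For $i=1$, consider only lines with $y_*>0$. For $i=2$, assume for now that $\mathcal S$ contains a cone adjacent to the $y$-axis. In both cases $u\le\varphi_i(x+\alpha_iy)$ near $X_*$; for $i=2$ this follows from concavity along the lines. We claim that $\Pi(y_*)\le0$.

Let $\phi$ be the second-order Taylor polynomial of $\varphi_i$ at $\bar z$, plus $\nu(\cdot-\bar z)^2$ with $\nu>0$. For $t>0$, put $T=\phi(x+\alpha_iy)+(-1)^ity$. The maximizers of $u-T$ over a small closed ball about $X_*$ tend to $X_*$ as $t\to0$. We have $L_iT=t>0$ and $L_{3-i}T=\varepsilon\phi'-t>0$ for small $t$. The subsolution inequality must therefore hold for $L_0$. Letting $t\to0$ and then $\nu\to0$ proves the claim.

The supersolution property gives $L_0u\ge0$ wherever the concave function $u$ is twice differentiable, hence almost everywhere. At almost every point of the contact set, $u$ and $\varphi_i(x+\alpha_iy)$ have the same second-order expansion. By Fubini's theorem, for almost every $\bar z$ we have $\Pi\ge0$ on the part of the line in $Q^\circ$ that precedes $X_*$.

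The function $\Pi(y)/y^2$ has its strict minimum over $y>0$ at $\bar y$, and $\Pi>0$ for $y\le0$. If the point of height $\bar y$ strictly preceded $X_*$, then $\Pi(\bar y)\ge0$ would imply $\Pi(y_*)>0$. Hence, for almost every line under consideration,

$$
y_*\le\bar y\ \ (i=1),\qquad y_*\ge\bar y\ \ (i=2),\qquad X_*\in Q^\circ,\qquad\Pi(y_*)=0 .\tag{5.4}
$$

**Step 4: proof of (i).** Fix a small $\nu>0$. By (5.4) with $i=1$, the set $\mathcal B\cap\{\xi>\nu z\}$ is null for small $\varepsilon$. Let $X_0$ be a point of wealth $z_0$ on the curve $\xi=2\nu z$. Let $\mathcal D$ be a ball about $X_0$, of radius $\nu z_0/C$, contained in $\{\nu z<\xi<3\nu z\}$.

In the open set $\mathcal D\cap\{\zeta_2>0\}$, equation (5.3) holds almost everywhere, and its right side is Lipschitz. Differentiating it gives, with $c=I(u_x)$,

$$
(\beta-r-\mathcal L^c)\zeta_2=(b-r)u_y+\sigma^2yu_{yy}=-(b-r)v'\xi/y+o(v') .\tag{5.5}
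$$

Since $0\le\zeta_2\le C\varepsilon v'$, it follows that $\mathcal L^c\zeta_2\ge\nu v'/C$ there.

We now use the nondegeneracy argument for obstacle problems (see Caffarelli, 1998). For a large constant $K$, the function

$$
\hat\zeta=\zeta_2-\frac{\nu v'(z_0)}{Kz_0^2}|X-X_0|^2
$$

satisfies $\mathcal L^c\hat\zeta\ge\nu v'/C$ in the same set. It is negative on $\partial\mathcal D$ for small $\varepsilon$. If $\zeta_2(X_0)>0$, its maximizers over $\overline{\mathcal D}$ form a compact subset of $\mathcal D\cap\{\zeta_2>0\}$.

The coefficients of $\mathcal L^c$ are continuous, and $D\hat\zeta$ and $\hat\zeta_{yy}$ are bounded. Mollification therefore preserves the strict inequality near this compact set. This is impossible at a local maximum of the mollified function. Thus $X_0\in\mathcal S$.

From any point with $\xi\ge2\nu z$, the direction $d_2$ leads to this curve, and $\zeta_2$ is nondecreasing along $d_2$. Hence $\{\xi\ge2\nu z\}\subset\mathcal S$.

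Step 3 now applies with $i=2$, so $\mathcal S\cap\{\xi<-\nu z\}$ is null. The function $\zeta_1$ satisfies (5.5) with the opposite right side. The same argument gives $\{\xi\le-2\nu z\}\subset\mathcal B$.

**Step 5: proof of (ii) and (iii).** We have $L_0u=0$ in $\mathcal N$, $\Pi(y_*)=0$, and $|\Pi'|\le Cv'$ in $Q$. This gives (iii).

By (i), $\xi=o(z)$ on the closure of $\mathcal N$. The right side of (5.3) is therefore $(1+o(1))v''$ there. By (5.4), on almost every transaction segment, $u_{yy}$ is constant and equals the value of that right side at $X_*\in\overline{\mathcal N}$. Hence $u_{yy}=(1+o(1))v''$ almost everywhere.

The same description shows that, in $Q^\circ\setminus\mathcal S$, $u_{yy}$ is locally Lipschitz along almost every line parallel to $d_1$, with constant $Cv'/z^2$. Thus $|\partial_{yy}\zeta_1|\le Cv'/z^2$ in this open set. As $\zeta_1\ge0$, we have $\partial_y\zeta_1=0$ on $\mathcal B\cap Q^\circ$. The analogous statements hold for $\zeta_2$. Since $\partial_y\zeta_1+\partial_y\zeta_2=O(\varepsilon v'/z)$, it remains to bound one of the $\partial_y\zeta_i$ at each $X\in\mathcal N$.

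Follow the vertical segment of length $\sqrt\varepsilon\,z$ upward from $X$. If it meets $\mathcal B\cup\mathcal S$, one of the $\partial_y\zeta_i$ vanishes at the first meeting point. Otherwise, $0\le\zeta_1\le C\varepsilon v'$ gives a point of the segment where $|\partial_y\zeta_1|\le C\sqrt\varepsilon\,v'/z$. In both cases, the bound on $\partial_{yy}\zeta_i$ yields the required estimate at $X$. Finally, $\alpha_1u_{xy}=u_{yy}+\partial_y\zeta_1$. ∎

The next expansion is that of Soner and Touzi (2013). We need it uniformly in wealth and under our assumptions.

**COROLLARY 5.2.** *Uniformly on $Q$, $u=v-\mathcal G\ell(\cdot,\varepsilon)+o(\varepsilon^{2/3}zv')$.*

*Proof.* Only the upper bound is missing. Take $W^+$ from Proposition 4.2, with $k=\varepsilon$ and any $z_*>0$. Then $T=W^++t\Lambda$ is a strict classical supersolution, and $T\ge v\ge u$ on $\{z=z_*\}$. A positive maximum of $u-T$ on $Q\cap\{z\ge z_*\}$ cannot lie in $Q^\circ$. On an axis, $u$ is locally constant in the inward direction $d_i$ by Proposition 5.1(i), while $T$ decreases strictly. Hence $u\le T$. Let $t$, $z_*$ and $\eta$ tend to zero. ∎

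**COROLLARY 5.3.** *As $\delta\to0$, we have $g_iu\ge\zeta_i+(1-o(1))h|v''|$ wherever $g_i$ is present, for $i=1,2$. Each grid point $X$ with small $\delta$ is of at least one of the following types.*

*Type 0: $X$ is interior, and $L_0u\le Chv'$ almost everywhere near $\Sigma_X$.*

*Type $i\in\{1,2\}$: $g_i$ is present at $X$, $\zeta_i\le C\sqrt\varepsilon\,hv'/z$ on the rectangle spanned by its stencil, and $g_iu=(1+o(1))h|v''|$.*

*Proof.* Concavity gives $|u_{xx}|\ge u_{xy}^2/|u_{yy}|\ge(1-o(1))|v''|$. Taylor's formula then gives the first claim.

Suppose that $X'+4hd_1\in\mathcal B$ for some $X'\in\Sigma_X$. On the $x$-axis this holds with $X'=X$. The segment from $X'$ to $X'+4hd_1$ lies in $\mathcal B$, and it passes within vertical distance $Ch$ of every point of the rectangle. Proposition 5.1(ii) gives the bound on $\zeta_1$.

Let $\langle\cdot\rangle_x$ and $\langle\cdot\rangle_y$ denote averages over the horizontal and vertical arms of the stencil. Then

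$$
g_1u=\langle\zeta_1\rangle_x+\langle u_y\rangle_x-\langle u_y\rangle_y=(1+o(1))\frac{\Delta x+\Delta y}2|v''| .
$$

So $X$ is of type 1. In the same way, $X'+4hd_2\in\mathcal S$ gives type 2, and this covers the y-axis. If neither occurs on $\Sigma_X$, then neither occurs in a neighborhood of it. Proposition 5.1(iii) then gives type 0. ∎

## 6. Error estimates

When $h/z\ll\varepsilon$, we move $u$ slightly toward a barrier for a larger cost, or away from a barrier for a smaller cost. Combining a solution with a strict supersolution is a familiar device in comparison proofs (Ishii and Lions, 1990). Here the coefficient must depend on wealth. A quadratic term of Bernstein type absorbs the resulting cross terms.

Fix a small $\eta>0$ and $q=(1+q_+)/2$. For a parameter $\tau>0$, put

$$
m=\varepsilon^{2/3}zv',\qquad \theta=\frac{2\tau A}{\eta\varepsilon},\qquad z_*=\frac{\tau}{\eta^3\varepsilon}.
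$$

Then $\eta\theta m\asymp\tau\varepsilon^{-1/3}v'$, and $\theta\le C\eta^2$ for $z\ge z_*/2$.

**LEMMA 6.1.** *Let $C_5>0$ be given. For small $\varepsilon>0$ there are locally $C^{1,1}$ functions $W^\pm$ on $Q\cap\{z\ge z_*/2\}$, with $\pm(W^\pm-u)\ge C_5m$ for $z\le z_*$, that satisfy the following. Here $o(1)$ refers to $\varepsilon\to0$, uniformly in $\tau$.*

$$
|D(W^\pm-u)|=o(v'),\qquad|D^2(W^\pm-u)|\le C\eta^2v'/z,\tag{6.1}
$$

$$
L_0W^+\ge\eta^2\theta m,\qquad L_0W^-\le2L_0u-\eta^2\theta m\qquad\text{a.e.},\tag{6.2}
$$

$$
L_i(W^+-u)\ge-\zeta_i-(1+o(1))\tau|v''|,\qquad L_i(W^--u)\le\zeta_i-(1-o(1))\tau|v''|,\tag{6.3}
$$

$$
\big|u-W^\pm-\mathcal G\big(2\tau A\,\partial_k\ell(\cdot,\varepsilon)\big)\big|\le\Big(C\eta+C_\eta\Big(\frac{v'(z)}{v'(z_*)}\Big)^{q-1}\Big)\tau\varepsilon^{-1/3}v' .\tag{6.4}
$$

*Proof.* Write $\ell_\varepsilon=\ell(\cdot,\varepsilon)$. Let $\Phi^\pm=W[\mathcal G\ell_\varepsilon,\omega]$, formed with the constant $k=(1\pm\eta)\varepsilon$. Lemma 4.1 gives

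$$
L_0\Phi^\pm\ge\pm\tfrac23\eta\ell_\varepsilon-C\eta^2m+\tfrac12\hat\ell\,(s^2-1)^+,\qquad L_i\Phi^\pm\ge\tfrac12(\mp\eta-o(1))\varepsilon v' .\tag{6.5}
$$

Put $f=\Phi^\pm-u$. By Corollary 5.2 and Proposition 5.1, $f=o(m)$ and $|D^2f|\le Cv'/z$. Interpolation gives $|Df|^2=o(mv'/z)$. Define

$$
P^\pm=H(z,f)=\theta\Big(f-\frac{f^2}{\eta^2m}\Big),\qquad E^\pm=\mathcal G\big(\tfrac23\eta\theta\ell_\varepsilon\mp C_2\eta^2\theta m\big)\mp\kappa(v')^q,
$$

and set

$$
W^\pm=u\pm P^\pm-E^\pm .
$$

Take $\kappa v'(z_*)^q$ to be a large constant multiple of $m(z_*)$. This gives the inequality required for $z\le z_*$, and $[E^\pm]\le C_\eta\theta m$. Since $\frac23\eta\theta\ell_\varepsilon=2\tau A\,\partial_k\ell(\cdot,\varepsilon)$ and $P^\pm=o(\theta m)$, we obtain (6.4).

The partial derivatives of $H$ satisfy

$$
\hat\theta:=H_f=(1+o(1))\theta,\qquad z|H_{zf}|\le C\theta,\qquad H_{ff}=-\frac{2\theta}{\eta^2m},\qquad z|H_z|+z^2|H_{zz}|=o(\theta m).
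$$

The chain rule gives (6.1). Since $L_iz=O(\varepsilon)$, it also gives

$$
L_i(W^\pm-u)=\pm\hat\theta\,(L_i\Phi^\pm-\zeta_i)+o(\varepsilon\theta v').
$$

As $\hat\theta\le1$ and $\frac12\eta\varepsilon\theta v'=\tau|v''|$, (6.3) follows from (6.5).

Now let $c=c^*+o(z)$. Almost everywhere,

$$
\begin{aligned}
(\beta-\mathcal L^c)P^\pm&=\hat\theta(\beta-\mathcal L^c)f+\sigma^2y^2\Big(\frac{\theta f_y^2}{\eta^2m}-H_{zf}f_y\Big)+o(\theta m)\\
&\ge\hat\theta\,(L_0\Phi^\pm-F^cu)-C\eta^2\theta m,
\end{aligned}
$$

where we completed the square in $f_y$. Also,

$$
(\beta-\mathcal L^c)E^\pm=(\beta-\mathcal A)E^\pm+o(1)(1+|s|)\theta m .
$$

Up to $o(\theta m)$, this last error is absorbed by the term $(s^2-1)^+$ in (6.5). The terms $\frac23\eta\theta\ell_\varepsilon$ cancel up to $o(\theta m)$, and $n(q)>0$. For a large $C_2$ independent of $\eta$, we conclude that

$$
F^cW^+\ge(1-\hat\theta)F^cu+\eta^2\theta m,\qquad F^cW^-\le(1+\hat\theta)F^cu-\eta^2\theta m .
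$$

Choose $c=I(W^+_x)$ in the first inequality and $c=I(u_x)$ in the second. Since $L_0u\ge0$, this proves (6.2). ∎

*Proof of Theorem 1.1.* Consider any sequence of costs, meshes and grid points with $\delta\to0$. Passing to a subsequence, we may assume that either $\varepsilon=O(h/z)$ or $h/(\varepsilon z)\to0$.

In the first case, $\delta^{2/3}zv'=O(\mathcal E)$ by (2.4). Proposition 4.2(i) and Corollary 5.2 then give (1.5). If $\varepsilon=0$, we use $u=v$ in place of the corollary.

In the second case, take $W^+$ with $\tau=(1-\eta)h$ and $W^-$ with $\tau=(1+\eta)h$. For $z\ge z_*/2$ we have $\delta\le2\varepsilon$. Hence $|V-u|\le C_5m$ in the layer, by the same two results.

The margin $\eta^2\theta m\asymp\eta h\varepsilon^{-1/3}v'$ in (6.2) exceeds $Chv'$ for small $\varepsilon$. By Lemma 3.2, $g_0W^+\ge0$ at all interior points, and $g_0W^-\le0$ at points of type 0. By (6.1),

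$$
g_iW^\pm=g_iu+L_i(W^\pm-u)+O(\eta^2h|v''|).
$$

Corollary 5.3 and (6.3) now give

$$
g_iW^+\ge(\eta-C\eta^2-o(1))h|v''|>0
$$

wherever $g_i$ is present. At points of type $i$ they give

$$
g_iW^-\le(-\eta+C\eta^2+o(1))h|v''|<0 .
$$

Lemma 3.1 yields $V\le W^+$ and $V\ge W^-$, each for $z$ above the corresponding $z_*$.

Along our sequence, $z/z_*\to\infty$. Since $\eta$ is arbitrary, (6.4) shows that

$$
u-V=\mathcal G\big(2hA\,\partial_k\ell(\cdot,\varepsilon)\big)+o(h\varepsilon^{-1/3}v').
$$

By (2.2), the first term on the right differs from $\mathcal E$ by at most

$$
Ch\varepsilon^{-1/3}v'(z)\int_{\mathbb R}\mathcal K(t)e^t\min\Big(1,\frac{e^{|t|/R_1}h}{\varepsilon z}\Big)dt .
$$

The integral tends to zero by dominated convergence. Together with (2.4), this proves (1.5). ∎

*Proof of Theorem 1.3.* The function $u^K(x,y)=u(x+Kh,y)$ is concave, and $L_0u^K\ge rKh\,u^K_x$ almost everywhere. By Proposition 5.1 and Lemma 3.2, it is a supersolution of either scheme for large $K$. Also $u^K(0,0)\ge V_0$. Hence

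$$
\tilde V\le u^K\le u+Chv' .\tag{6.6}
$$

For the lower bound, fix $\eta$ and take $\tau=Kh\varepsilon^{1/3}$ in Lemma 6.1. Then $z_*=K\eta^{-3}h\varepsilon^{-2/3}$. For $z\le z_*$, the desired bound follows from Proposition 4.2(iii) and $u\le v$. The same two facts give $\tilde V\ge u-C_5m\ge W^-$ in the layer.

Let $z>z_*$. At points of type 0, the margin $\eta^2\theta m\asymp\eta Khv'$ gives $g_0W^-\le0$ if $K$ is large. At points of type $i$, Lemma 3.2(i), Corollary 5.3 and (6.3) give

$$
\tilde g_iW^-\le C\sqrt\varepsilon\,hv'/z-\tfrac12Kh\varepsilon^{1/3}|v''|<0 .
$$

Thus $\tilde V\ge W^-$ by Lemma 3.1, and $W^-\ge u-Chv'$ by (6.4). ∎

First-order convergence extends to costs of any size, provided the non-transaction region stays away from the axes. This hypothesis is a quantitative form of the one made by Tourin and Zariphopoulou.

**PROPOSITION 6.2.** *Assume (1.1) and (1.2), and fix any $\lambda\ge0$ and $0\le\mu<1$ with $\varepsilon>0$. Suppose that, in $Q$, $\{y\le\nu x\}\subset\mathcal B$ and $\{x\le\nu y\}\subset\mathcal S$ for some $\nu>0$. Then $|u-V|\le Chv'$ for $z\ge h$, where $C$ also depends on $\lambda,\mu,\nu$.*

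*Proof.* Section 3 applies with constants depending on the costs. The function $U$ is an increasing concave transform of the utility with constant relative risk aversion $R_1$. Jensen's inequality and the homogeneity of the problem for that utility give $\beta v(z)\le U(Cz)$. With (2.5), we get $U(z/C)\le\beta u\le U(Cz)$ on $Q$.

Concavity along rays now shows that the components of all supergradients are comparable to $v'$. Steps 1 and 2 of Proposition 5.1 then give $|D^2u|\le Cv'/z$ on $Q$, since $x\asymp y\asymp z$ in $\mathcal N$ by hypothesis. The upper bound follows as in (6.6).

For the lower bound, put

$$
\psi=u^K-u-K'h\,v'(x+\bar\alpha y)
$$

and consider $z>Nh$, where $1\ll K'\ll K\ll N$. Then $\psi\asymp Khv'$, also in the layer.

If $\Sigma_X\subset\mathcal N$, some $c\le Cz$ satisfies $F_h^cu\le Chv'$, while $F_h^cu^K\ge(K/C-C)hv'$. Hence $F_h^c(u-\kappa\psi)\le0$ for every $\kappa\ge1$.

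At every other grid point, some $g_i$ present there, with $i\in\{1,2\}$, satisfies $g_iu\le Chv'/z$. Also $g_iu^K\ge0$ and $g_i[-v'(x+\bar\alpha y)]\ge v'/(Cz)$. Hence $g_i(u-\kappa\psi)\le0$ for every $\kappa\ge1$.

Choose $\kappa$, independent of $h$, such that $u-\kappa\psi\le V_0$ in the layer, and apply Lemma 3.1. For $h\le z\le Nh$, use $V\ge V_0$. ∎

## 7. The computed transaction regions

If an action were never needed in $\mathcal O$, the upper barrier could ignore the corresponding inequality there. We show that it could then be pushed below the expansion of $V$ already proved.

*Proof of Theorem 1.2.* Suppose that an assertion fails along a sequence with $\varepsilon+h\to0$. The case of buying is symmetric to that of selling, so two cases remain.

(a) At each grid point of $\mathcal O$, either $g_1V=0$ or $g_2V=0$. Passing to a smaller box, we may assume that $[s_0-\nu,s_0+\nu]\subset(-1,1)$.

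(b) We have $s_0=1$, and at each grid point of $\mathcal O$, either $g_0V=0$ or $g_1V=0$.

Let $J=(s_0-\nu/2,s_0+\nu/2)$. Choose a smooth $j(z)$ with $0\le j\le1$ and $j(z_0)=1$, compactly supported in $\{z>0:|z-z_0|<\nu,\ \pi'(z)\neq1\}$. Let $\Theta\ge0$ be continuous with integral one. We take it compactly supported in $J$ in case (a), and in $J\cap(1,\infty)$ in case (b).

For $t>0$, define $\tilde\omega$ by

$$
\tilde\omega''=\tfrac32(1+t-s^2)^+-2\big((1+t)^{3/2}-1\big)\Theta,\qquad\tilde\omega'(-\infty)=-1,\qquad\tilde\omega(0)=0 .
$$

Then $\tilde\omega'(+\infty)=1$ and $\tilde\omega'=\omega'+O(t)$, and $\tilde\omega''\ge0$ off the support of $\Theta$. Fix $t$ small. The inequalities

$$
s^2+\tfrac23\tilde\omega''\ge1+t,\qquad\tilde\omega'\ge-1,\qquad\tilde\omega'\le1
$$

then hold on $\mathbb R$, with one exception in each case. In case (a), the first may fail in $J$. In case (b), the third may fail in $J$.

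With $k=\varepsilon+2hA$, and with $m$ and $E^+$ as in Proposition 4.2(i), consider

$$
W=W\Big[E^++t\,\mathcal G\big(j\ell(\cdot,k)\big),\ (1-\eta)\big(\omega+j(\tilde\omega-\omega)\big)\Big].
$$

On the support of $j$, $\hat a/a(\cdot,k)\to1$ uniformly as $\eta\to0$. Hence, for small $\eta$ and then small $\varepsilon+h$, every grid point whose stencil meets $\{z\in\operatorname{supp}j,\ s\in\bar J\}$ lies in $\mathcal O$.

The computation made for $W^+$ shows that $W$ satisfies all the supersolution inequalities for $z>z_*$. The only possible exceptions are $g_0W\ge0$ in $\mathcal O$ in case (a), and $g_2W\ge0$ in $\mathcal O$ in case (b). By assumption, one of the remaining operators vanishes on $V$ at each such point. Lemma 3.1 therefore still gives $V\le W$.

At grid points with $z\to z_0$, we obtain

$$
V\le v-\mathcal G\ell(\cdot,k)-t\,\mathcal G\big(j\ell(\cdot,k)\big)+C\eta m+o(m).
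$$

By (2.2), $\mathcal G(j\ell(\cdot,k))\ge c_0m$ at these points, with $c_0>0$ independent of $\eta$. For small $\eta$, this contradicts Proposition 4.2(i). ∎

## 8. Conclusions

Under (1.1) and (1.2), and to leading order for small costs and meshes, differencing the gradient constraints along the coordinate axes adds $hA(z)$ to each of the two transaction costs. The effect can be large. For constant relative risk aversion 2 and $h=z/200$, the added round-trip cost is two percent. The diagonal scheme is also monotone, and its error is $O(h)$ uniformly over small positive costs.

Our results do not treat leveraged portfolios or the error caused by truncating the quadrant. Theorem 1.2 locates computed free boundaries on the predicted curves, but it does not rule out further components of the computed regions.
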